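\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title{Consensus of Unknown Nonlinear Agents with Time-Varying Control Directions When Only One Root Measures Its Own State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note solves a consensus problem in which the agents sense relative states and have unknown nonlinearities and unknown gain matrices. The gains may rotate, reverse sign infinitely often and lose rank on a null set of times. Their roughness and degeneracy must obey a modulus that is chosen in advance but can be arbitrarily weak. The agents need exact measurements, a common clock and distinct numbers, which can be drawn at random, and they exchange no controller variables. On a fixed directed graph, if one root also measures its own state, we prove global exponential consensus at an explicit point with no growth condition on the nonlinearities. If no agent measures its own state, consensus is proved for subexponentially frequent switching among finitely many rooted graphs, provided that the gains depend only on time and the nonlinearities satisfy an incremental linear growth bound. On a fixed graph the inputs are bounded when the data are uniformly regular in time, as they are for time-invariant agents. The design combines a relative version of the PI consensus error transformation with a regulator that separates the agents' inputs in time. Examples show that the absolute measurement cannot be removed if bounded states are required, and that no deterministic protocol with continuous inputs can dispense with the modulus.
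\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks and many other distributed systems depend on the ability of their members to agree on a common value from local information \cite{OFM,RB}. The problem becomes much harder when an agent does not know in which direction its own input acts.

For a single plant, an unknown but fixed control direction can be handled by Nussbaum gains \cite{Nus} or by funnel control \cite{BIR}. Directions that switch sign were treated in \cite{YWS,OPH}. Extremum seeking gives practical stability under differentiable time-varying gains \cite{SK,MMF}. In these works one controller acts on an error that no other controller influences.

For networks, Chen \emph{et al.} \cite{CLRW} obtained adaptive consensus under identical unknown directions. Psillakis \cite{Psi} allowed non-identical directions. His Theorems 1 and 2 concern scalar first-order and second-order agents with linearly parameterized nonlinearities and constant nonzero gains on a strongly connected graph. They give bounded signals and asymptotic consensus at an explicit point. Later results cover switching and time-varying graphs \cite{WPS,WZS,WPSL}, strict-feedback agents on graphs with a spanning tree \cite{WWDJ}, and optimal consensus \cite{Tang}.

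In \cite{Psi} and in these extensions, no control direction ever changes and every agent measures its own state. The second property lets each agent regulate an error that is driven by its own input only. Designs for unknown nonlinear agents that use relative measurements are available when the directions are known \cite{BR,LTS}. Nussbaum gains of non-identical fixed directions are applied directly to the relative errors in \cite{Safe}, on undirected graphs and with known regressors. We know of no published result that gives exact consensus of unknown nonlinear agents from relative measurements when the directions change with time.

Here both restrictions are removed together. Call an agent \emph{anchored} if it measures its own state. We consider vector agents of any common order. Their gain matrices are measurable in time and have full row rank at almost every time, subject to a modulus chosen by the designer. Assuming a common clock and distinct agent numbers, we prove the following.
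\begin{itemize}
\item On a fixed graph, one anchored root suffices for global exponential consensus at an explicit point, with unknown nonlinearities of arbitrary growth (Theorem \ref{th:anch}). The inputs are bounded if the data are uniformly regular in time. When all agents are anchored, the clocks and numbers need no coordination. The problems solved in \cite{Psi} are a special case, with the same consensus point.
\item With no anchored agent, consensus holds under switching among finitely many rooted graphs, without a dwell time (Theorem \ref{th:free}). This requires state-independent gains, an incremental linear growth bound on the nonlinearities, and a number of switchings that grows more slowly than a chosen exponential.
\end{itemize}

Several ingredients are borrowed. The error variables modify those of \cite{Psi}. Moving to a stronger controller when a threshold is reached goes back to \cite{FB,MD}. Fast alternation of estimation and control is used for time-varying linear plants in \cite{Mil}. Exact synchronization with bounded inputs through a vanishing error bound appears in \cite{LTS}. The new step is Lemma \ref{lem:reg}, which shows that agents who disturb one another cannot keep forcing one another to stronger controllers. The result is one of solvability, since the controller parameters grow rapidly and measurement noise is not considered.

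Section \ref{s2} collects the preliminaries and states the problem. Section \ref{s3} studies the transformation. Section \ref{s4} contains the control design and the main theorems. Examples and limitations are given in Section \ref{s5}, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For $G\in\R^{m\times p}$ let $\sigma(G)=\min_{|y|=1}|G^Ty|$. The function $\sigma$ is $1$-Lipschitz and is positive exactly when $G$ has full row rank. In that case $Gv=y$ has a solution with $|v|\le|y|/\sigma(G)$. A matrix indexed by agents acts on stacked vectors through its Kronecker product with $I_m$, which we omit.

\subsection{Graph Theory}

A directed graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$ if $a_{ij}>0$. Put $d_i=\sum_ja_{ij}$ and $L=\mathrm{diag}(d_i)-[a_{ij}]$. A \emph{root} is a node from which all nodes can be reached, and a graph with a root is \emph{rooted}. The zero eigenvalue of any Laplacian is semisimple, and its other eigenvalues have positive real parts. For a rooted graph, $\ker L$ is spanned by $\one=[1,\dots,1]^T$. There is then a unique $\omega\ge0$ with $\omega^TL=0$ and $\omega^T\one=1$, and $\omega_i>0$ exactly at the roots (see, e.g., \cite{RB}).

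A matrix is \emph{substochastic} if it is nonnegative with row sums at most one. For an index set $S$, let $H_{S\bullet}$ consist of the rows of $H$ in $S$, and let $H_{SS}$ be the principal submatrix.

\begin{lemma}\label{lem:sub}
Let $P$ be substochastic, $H=I-P$ and $S\neq\emptyset$. There are $C,c,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the matrix $I-\gamma H_{SS}$ is substochastic and
\[
\|(I-\gamma H_{SS})^kH_{S\bullet}\|\le Ce^{-c\gamma k},\qquad k\ge0.
\]
\end{lemma}

\begin{proof}
The first claim holds for $\gamma\le1$. If $y^TH_{SS}=0$, then $y^T=y^TP_{SS}$, so $\sum_i|y_i|\le\sum_i|y_i|(P_{SS}\one)_i$. Hence $(P_{SS}\one)_i=1$ whenever $y_i\ne0$. These rows of $P$ vanish outside $S$, which gives $y^TH_{S\bullet}=0$. Therefore the columns of $H_{S\bullet}$ lie in the range $W$ of $H_{SS}$.

The powers of $P_{SS}$ are bounded. Thus the eigenvalues $\zeta$ of $H_{SS}$ satisfy $|\zeta-1|\le1$, and a zero eigenvalue is semisimple. It follows that $-H_{SS}$ is Hurwitz on the invariant subspace $W$. The Lyapunov equation provides a norm $|\cdot|_*$ on $W$ such that, for some $c>0$ and all small $\gamma$,
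\[
|(I-\gamma H_{SS})y|_*^2=|y|_*^2-\gamma|y|^2+\gamma^2|H_{SS}y|_*^2\le(1-2c\gamma)|y|_*^2 .
\]
Iterating this inequality proves the bound.
\end{proof}

\subsection{Time-varying control gains}

A \emph{gain} is a matrix function $B(t,X)$ that is measurable in $t$ and, on every bounded set of $(t,X)$, bounded and uniformly Lipschitz in $X$. For a compact set $K$, we write $\|\cdot\|_K$ for the maximum of the norm over $X\in K$. A \emph{modulus} is a nondecreasing function $\Omega:(0,1]\to(0,\infty)$ with $\Omega(r)\ge r$ and $\Omega(r)\to0$ as $r\to0$.

\begin{definition}
A gain $B$ is \emph{$\Omega$-admissible} if for every $T$ and compact $K$ there is a constant $C$ such that, for all $r\in(0,1]$,
\begin{align}
\int_0^T\|B(t+r,\cdot)-B(t,\cdot)\|_K\,dt&\le C\,\Omega(r),\label{adm1}\\
\meas\Big\{t\in[0,T]:\min_{X\in K}\sigma(B(t,X))<r\Big\}&\le C\,\Omega(r).\label{adm2}
\end{align}
\end{definition}

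The constants $C$ will be unknown to the agents and may grow arbitrarily with $T$ and $K$. The modulus $\Omega(r)=r$ admits nonzero constants, square waves and $\sin t$. The modulus $1/\ln(e/r)$ admits every gain for which the left sides are $O(r^a)$ with an unknown $a>0$. In general, admissibility only quantifies the requirement of full rank at almost every time.

\begin{lemma}\label{lem:mod}
Consider countably many gains, each of which has, for almost every $t$, full row rank at all $X$. Then they are all $\Omega$-admissible for one modulus $\Omega$.
\end{lemma}

\begin{proof}
It suffices to take integer $T$ and balls $K$ of integer radius. The map $t\mapsto B(t,\cdot)$ is measurable and locally bounded with values in the separable space of continuous matrix functions on $K$. By continuity of translations in $L^1$, the left side of \eqref{adm1} tends to zero with $r$. So does the left side of \eqref{adm2}, by continuity of the measure. Enumerate these countably many bounded functions of $r$, and let $F_k(r)$ be the supremum of the $k$-th over $(0,r]$. Then $\Omega(r)=r+\sum_k2^{-k}F_k(r)/(1+F_k(1))$ has the required properties.
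\end{proof}

Boundedness of the inputs on the whole time axis needs a stronger property.

\begin{definition}
Let $\mu>0$. A gain $B$ is \emph{$\mu$-regular} if, for every compact $K$, the following are bounded uniformly in $t\ge0$: $\|B(t,\cdot)\|_K$, $\max_K1/\sigma(B(t,\cdot))$, the Lipschitz constant of $B(t,\cdot)$ on $K$, and the total variation of $B$ over $[t,t+e^{-\mu t}]$ in the norm $\|\cdot\|_K$.
\end{definition}

Such gains are admissible for every modulus. They include all time-invariant gains of full row rank, and they may reverse sign at a frequency that grows like $e^{\mu t}$.

\subsection{Problem formulation}

Consider $N$ agents of order $n\ge1$,
\begin{equation}\label{agent}
x_i^{(n)}=f_i(t,X_i)+B_i(t,X_i)u_i,\qquad X_i=(x_i,\dot x_i,\dots,x_i^{(n-1)}),
\end{equation}
with positions $x_i\in\R^m$ and inputs $u_i\in\R^{p_i}$.

\begin{assumption}\label{as:model}
The functions $f_i$ and $B_i$ are unknown. Each $f_i$ is measurable in $t$, continuous in the state and bounded on bounded sets. Each $B_i$ is $\Omega$-admissible for a given modulus $\Omega$.
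\end{assumption}

\begin{assumption}\label{as:info}
Agent $i$ knows $d_i$ and measures $\sum_ja_{ij}(X_i-X_j)$. The agents in a set $\A$, called anchored, also measure $X_i$. All agents know the time $t$ and hold pairwise distinct numbers $\vartheta_i\in[0,1)$.
\end{assumption}

\begin{remark}
Independent uniform draws give distinct $\vartheta_i$ with probability one. No agent knows $N$, the graph or another agent's number.
\end{remark}

The objective is a distributed protocol under which the solutions exist for all $t\ge0$ and $X_i(t)-X_j(t)\to0$ for all $i,j$ and all initial states.

\section{Relative PI Consensus Error Transformation}\label{s3}

Let $\F$ be the set of agents that are not anchored. Fix $\lambda>0$ and $\rho\ge0$, and put
\[
q_i=\Big(\frac{d}{dt}+\lambda\Big)^{n-1}x_i,\qquad \xi_i=\sum_ja_{ij}(q_i-q_j),\qquad \Xi_i(t)=\int_0^t\xi_i(s)\,ds .
\]
Each anchored agent selects a point $\bar x_i\in\R^m$. Define
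\begin{equation}\label{z}
z_i=\begin{cases}
q_i-\lambda^{n-1}\bar x_i+\rho\,\Xi_i,& i\in\A,\\
\xi_i/d_i+\rho\,\Xi_i,& i\in\F,
\end{cases}
\end{equation}
where $\xi_i/d_i$ means $0$ if $d_i=0$. Agent $i$ can compute $z_i$. For $n=1$ the first line is the variable of \cite{Psi}. The second line replaces the fixed point by the weighted mean of the neighbors.

Define a substochastic matrix $P$ as follows. Row $i$ is zero for $i\in\A$. For $i\in\F$ put $P_{ij}=a_{ij}/d_i$ if $d_i>0$, and let row $i$ be that of the identity if $d_i=0$. With $H=I-P$ we have, as long as the graph is constant,
\begin{equation}\label{zdot}
\dot z=H\dot q+\rho Lq,\qquad \dot q_i=f_i(t,X_i)+\Lambda X_i+B_i(t,X_i)u_i,
\end{equation}
where the constant matrix $\Lambda$ is the same for all agents.

\begin{lemma}\label{lem:PI}
Let the graph be fixed, let $\A$ contain a root, and let $\rho,\mu>0$. Then $H$ is invertible. If $e^{\mu t}z(t)$ is bounded on $[0,t_f)$, so are all $X_i$ and $\Xi_i$. If moreover $t_f=\infty$, then every $X_i$ converges exponentially to $(x^*,0,\dots,0)$, where
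\begin{equation}\label{xstar}
x^*=\frac{\sum_{i\in\A}\omega_i\bar x_i}{\sum_{i\in\A}\omega_i}.
\end{equation}
\end{lemma}

\begin{proof}
Every node of $\F$ can be reached from $\A$. Hence $d_i>0$ on $\F$ and $P$ has spectral radius less than one. Thus $H$ is invertible, and $L_{\F\F}=\mathrm{diag}(d_i)(I-P_{\F\F})$ has a nonnegative inverse. If $\F$ is empty, the corresponding terms below are absent.

For $i\in\F$, definition \eqref{z} reads $\dot\Xi_i=-\rho d_i\Xi_i+d_iz_i$. So $\Xi_\F$ and $\xi_\F=\dot\Xi_\F$ are bounded by a decaying exponential. From $\xi=Lq$ we obtain
\begin{equation}\label{kron}
q_\F=L_{\F\F}^{-1}(\xi_\F-L_{\F\A}q_\A),\qquad \xi_\A=L_rq_\A+L_{\A\F}L_{\F\F}^{-1}\xi_\F,
\end{equation}
where $L_r=L_{\A\A}-L_{\A\F}L_{\F\F}^{-1}L_{\F\A}$ is the Kron reduction of $L$ (cf.\ \cite{DB}). Its off-diagonal entries are nonpositive. Also $L_r\one=0$, because $-L_{\F\F}^{-1}L_{\F\A}\one=\one$. Hence $L_r$ is a Laplacian. If $L_ry=0$, then $(y,-L_{\F\F}^{-1}L_{\F\A}y)\in\ker L$, so $\ker L_r$ is spanned by $\one$.

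The vector $y=q_\A-z_\A$ satisfies
\[
\dot y=-\rho\,\xi_\A=-\rho L_ry-\rho\big(L_rz_\A+L_{\A\F}L_{\F\F}^{-1}\xi_\F\big).
\]
The forcing term is bounded by a decaying exponential. The matrix $-\rho L_r$ has a simple zero eigenvalue with eigenvector $\one$, and its other eigenvalues are stable. Therefore $y$ is bounded and, if $t_f=\infty$, its components converge exponentially to a common value, which we call $\lambda^{n-1}x^*$. By \eqref{kron} the same holds for all $q_i$. The claims on $X_i$ follow because $(s+\lambda)^{n-1}$ is Hurwitz, and $\Xi_\A$ is bounded by \eqref{z}.

It remains to identify $x^*$. Since $\omega^TL=0$, we have $\sum_i\omega_i\Xi_i\equiv0$. Moreover, $\Xi_i\to0$ on $\F$ and $\rho\,\Xi_i\to\lambda^{n-1}(\bar x_i-x^*)$ on $\A$. This gives \eqref{xstar}, whose denominator is positive because $\A$ contains a root.
\end{proof}

\begin{remark}
If all agents are anchored, then $H=I$, which is the input decoupling on which \cite{Psi} rests. For $i\in\F$, however, $\dot z_i$ contains the inputs of all neighbors, each multiplied by an unknown gain. The regulator has to resolve this coupling.
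\end{remark}

\section{Distributed Control Design}\label{s4}

We first construct a regulator that keeps $e^{\mu t}z_i(t)$ almost constant. It is then applied to networks with and without anchored agents.

\subsection{The Regulator}

Choose $\mu,\varepsilon>0$ and a smooth function $\psi\ge0$ with support in $(0,1)$ and integral one. Put $U_0=1$. For $\nu=1,2,\dots$ define
\begin{equation}\label{par1}
\delta_\nu=2^{-\nu}\varepsilon,\qquad \kappa_\nu=4^\nu U_{\nu-1},\qquad U_\nu=\kappa_\nu/\beta_\nu,
\end{equation}
where first $\beta_\nu\in(0,1]$ and then $h_\nu\in(0,1]$ are taken so small that
\begin{equation}\label{par2}
\kappa_\nu\,\Omega(\beta_\nu)\le2^{-\nu},\qquad U_\nu^2\,\Omega(h_\nu)\le4^{-\nu}.
\end{equation}
These numbers depend only on $\Omega$ and $\varepsilon$, and all agents use the same ones. They satisfy $U_\nu\ge\kappa_\nu\ge4U_{\nu-1}$, $\beta_\nu\to0$ and $\kappa_\nu h_\nu\le U_\nu h_\nu\le4^{-\nu}$.

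Let $w_i(t)=e^{\mu t}z_i(t)$. If a switching of the graph makes this signal jump, the agent subtracts the jump from then on, so that $w_i$ is always continuous. The regulator runs on the clock $\tau=(e^{\mu t}-1)/\mu$, in which $dw_i/d\tau=\dot z_i+\mu z_i$. Agent $i$ obeys three rules.

\begin{description}
\item[Levels.] The agent stores a level $\nu$, initially $1$, and a vector $c_i$, initially $w_i(0)$. Let $e_i=w_i-c_i$. When $|e_i|$ reaches $\delta_\nu$, the agent sets $c_i:=w_i$ and passes to level $\nu+1$.

\item[Time sharing.] The \emph{frames} of level $\nu$ are the $\tau$-intervals $[kh_\nu,(k+1)h_\nu]$, $k\ge0$. The agent uses those that begin while it is at level $\nu$. It divides the frame into $\nu$ equal sectors, numbered from $0$, and acts only in sector $\lfloor\nu\vartheta_i\rfloor$. This sector is divided into $p_i+1$ slots of length $\ell_i=h_\nu/(\nu(p_i+1))$.

\item[Pulses.] A pulse with vector $v$ in the slot starting at $\tau_0$ is the function $U_\nu\psi((\tau-\tau_0)/\ell_i)\,v$. In slot $l\le p_i$ the agent applies the $l$-th unit vector. It records the increment of $w_i$ over this slot as column $l$ of a matrix $Y_i$. It then considers the equation
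\begin{equation}\label{solve}
Y_iv=-\kappa_\nu h_\nu e_i^0,
\end{equation}
where $e_i^0$ is the value of $e_i$ at the start of the frame. If there is a solution of norm at most one, $v_i$ is the solution of least norm. Otherwise $v_i=0$. In the last slot the agent applies the vector $v_i-\one$.
\end{description}

After a change of level, no further pulse of the old level is started, but a running pulse is completed. The input $u_i$ is the sum of the agent's pulses.

A \emph{solution} on $[0,t_f)$ has locally absolutely continuous states and finitely many level changes on compact subintervals. Its inputs are smooth. Between consecutive slot boundaries and level changes the inputs are known functions of time, so solutions exist locally by Carath\'eodory's theorem. Uniqueness is not needed. The first rule alone gives
\begin{equation}\label{apriori}
|w_i(t)-w_i(0)|\le\sum_{\nu\ge1}\delta_\nu=\varepsilon,\qquad t\in[0,t_f).
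\end{equation}
What must be excluded is that the levels tend to infinity in finite time.

\begin{lemma}\label{lem:reg}
Let the regulators run on $[0,t_f)$ with distinct $\vartheta_i$, and suppose that, almost everywhere,
\begin{equation}\label{form}
\frac{dw}{d\tau}=H\big(g+\col(B_i(t,\chi_i)u_i)\big),
\end{equation}
where
\begin{description}
\item[i)] $H=I-P$ is piecewise constant with finitely many switchings on $[0,t_f)$, and $P$ is substochastic with diagonal entries in $\{0,1\}$;
\item[ii)] $g$ is bounded on $[0,t_f)$;
\item[iii)] each $\chi_i$ is locally absolutely continuous, remains in a compact set $K$ and satisfies $|\dot\chi_i|\le C(1+|u_i|)$ for some constant $C$.
\end{description}
Then the levels are bounded on $[0,t_f)$ in each of the following cases:
\begin{description}
\item[a)] $t_f<\infty$ and the gains are $\Omega$-admissible;
\item[b)] $t_f=\infty$ and the gains are $\mu$-regular.
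\end{description}
\end{lemma}

\begin{proof}
Suppose that the levels are unbounded. Then for every $\nu$ there is a first instant $\tau_\nu$ at which some agent leaves level $\nu$. Before $\tau_\nu$ no agent is at a higher level. We show that, for large $\nu$, the errors of the agents at level $\nu$ cannot reach $\delta_\nu$ at $\tau_\nu$.

Take $\nu$ so large that the integers $\lfloor\nu\vartheta_i\rfloor$ are distinct, and omit the index $\nu$ from $\delta,\kappa,\beta,U,h$. Below, $C$ denotes constants independent of $\nu$ and of the frame. Regard all signals as functions of $\tau$, and put $G_i=B_i(t,\chi_i)$. Let $u_i^\nu$ be the sum of the pulses of level $\nu$ of agent $i$. Its remaining pulses add up to at most $C\sum_{\nu'<\nu}U_{\nu'}\le CU_{\nu-1}$. Hence, on $[0,\tau_\nu]$,
\begin{equation}\label{split}
\frac{dw}{d\tau}=H\big(\tilde g+\col(G_iu_i^\nu)\big),\qquad |\tilde g|\le CU_{\nu-1}=C4^{-\nu}\kappa .
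\end{equation}
Moreover, $|u_i|$, $|dw/d\tau|$ and $|d\chi_i/d\tau|$ are at most $CU$.

\emph{Step 1: the gains.} For a frame $J\subset[0,\tau_\nu]$ let $\bar G_i$ be the mean of $G_i$ over $J$, and put
\[
o_J=\sum_i\int_J\|G_i-\bar G_i\|\,d\tau,\qquad s_J=\sum_i\meas\{\tau\in J:\sigma(G_i(\tau))<\beta\}.
\]
We claim that, when summed over such frames contained in any $\tau$-interval of length one,
\begin{equation}\label{sums}
\sum_Jo_J\le CU\,\Omega(h),\qquad \sum_Js_J\le C\,\Omega(\beta).
\end{equation}
The Lipschitz property of $B_i$ gives
\[
\int_J\|G_i-\bar G_i\|\,d\tau\le\frac1h\int_J\!\int_J\|B_i(t,\cdot)-B_i(t',\cdot)\|_K\,d\tau\,d\tau'+CUh^2 .
\]
There are at most $1/h$ frames, so the last terms add up to at most $CUh\le CU\Omega(h)$.

In case a), we have $1\le d\tau/dt\le e^{\mu t_f}$, and so $|t-t'|\le h$. By \eqref{adm1}, the terms with double integrals add up to at most
\[
\frac{2e^{2\mu t_f}}{h}\int_0^h\!\int_0^{t_f}\|B_i(t+r,\cdot)-B_i(t,\cdot)\|_K\,dt\,dr\le C\,\Omega(h).
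\]
The second bound in \eqref{sums} follows from \eqref{adm2}.

In case b), a $\tau$-interval of length one that starts at time $t$ corresponds to a subinterval of $[t,t+e^{-\mu t}]$. The same terms then add up to at most $h$ times the variation of $B_i$ there, which is at most $Ch$. Also $s_J=0$ for large $\nu$. This proves \eqref{sums}.

\emph{Step 2: one frame.} Let $J\subset[0,\tau_\nu)$ be a frame on which $H$ is constant. Let $S$ be the set of agents that are at level $\nu$ at its start and have $H_{ii}=1$. During the sector of an agent $i\in S$, no other agent applies a pulse of level $\nu$. So \eqref{split} yields
\begin{equation}\label{Y}
\|Y_i-U\ell_i\bar G_i\|\le C(4^{-\nu}\kappa\ell_i+Uo_J).
\end{equation}
The vectors of its $p_i+1$ pulses add up to $v_i$, so $\int_Ju_i^\nu\,d\tau=U\ell_iv_i$. Together with \eqref{Y} and $|v_i|\le1$, this gives
\begin{equation}\label{net}
\Big|\int_JG_iu_i^\nu\,d\tau-Y_iv_i\Big|\le C(4^{-\nu}\kappa h+Uo_J).
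\end{equation}
Next we show that, for large $\nu$,
\begin{equation}\label{miss}
|Y_iv_i+\kappa he_i^0|\le C(\kappa\delta s_J+Uo_J).
\end{equation}
The left side is zero if \eqref{solve} has a solution of norm at most one. Otherwise it is at most $\kappa h\delta$, and $\sigma(Y_i)<\kappa h\delta$. Averaging $\sigma(\bar G_i)\ge\sigma(G_i)-\|G_i-\bar G_i\|$ over $J$ gives
\[
\sigma(\bar G_i)\ge\beta-(\beta s_J+o_J)/h .
\]
Combine the last two inequalities with \eqref{Y} and divide by $U\beta\ell_i=\kappa\ell_i$. Since $h/\ell_i\le C\nu$, we obtain
\[
1\le\frac{s_J}{h}+\frac{C\nu\,o_J}{\beta h}+C\nu\delta+C4^{-\nu}.
\]
For large $\nu$ the last two terms add up to at most $1/2$. Multiplication by $2\kappa h\delta$ then gives $\kappa h\delta\le2\kappa\delta s_J+C\nu\delta\,Uo_J$. This proves \eqref{miss}, because $\nu\delta\le\varepsilon$.

If an agent at level $\nu$ has $H_{ii}=0$, then its whole row of $H$ is zero. Its error is constant on $J$. If it uses the frame, then $Y_i=0$ and $v_i=0$, so $|\int_JG_iu_i^\nu\,d\tau|\le CUo_J$. Agents that are below level $\nu$ at the start of $J$ have $u_i^\nu=0$ on $J$. Integrating \eqref{split} and using \eqref{net} and \eqref{miss}, we find that the errors at the end of the frame are
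\begin{equation}\label{rec}
e_S^+=(I-\kappa hH_{SS})e_S^0+H_{S\bullet}\,\eta_J,\qquad |\eta_J|\le C(4^{-\nu}\kappa h+\kappa\delta s_J+Uo_J).
\end{equation}

\emph{Step 3: consecutive frames.} Consider a run of consecutive frames as in Step 2, with the same $H$ and the same nonempty $S$. Put $\gamma=\kappa h\le4^{-\nu}$. Any $\lceil1/\gamma\rceil$ consecutive frames have total length at most $2/\kappa\le1$. By \eqref{sums}, \eqref{par1} and \eqref{par2}, the sum of $|\eta_J|$ over such a block is at most
\[
C\big(4^{-\nu}+\kappa\delta\,\Omega(\beta)+U^2\Omega(h)\big)\le C4^{-\nu}.
\]
Only finitely many pairs $(H,S)$ can occur, so Lemma \ref{lem:sub} applies to all of them with common constants once $\nu$ is large. Iterate \eqref{rec}. The substochastic matrix $I-\gamma H_{SS}$ does not increase $\max_{i\in S}|e_i|$. Grouping the frames into blocks backwards from the end of the run, the perturbations contribute at most
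\[
C\sum_{k\ge0}e^{-ck}4^{-\nu}\le C4^{-\nu}.
\]
Thus $\max_{i\in S}|e_i|$ increases by at most $C4^{-\nu}$ over the run, whatever its length.

\emph{Step 4: the contradiction.} On $[0,\tau_\nu)$ let $E(\tau)$ be the largest $|e_i|$ among the agents at level $\nu$, with $E=0$ if there is none. Every agent enters this level with zero error. Hence $E(0)=0$ and $E$ is Lipschitz with constant $CU$.

Call a frame exceptional if it contains a switching of $H$, an entry into level $\nu$, or $\tau_\nu$. Each agent enters level $\nu$ at most once, so the number of exceptional frames is bounded independently of $\nu$. On each of them $E$ increases by at most $CUh\le C4^{-\nu}$. The other frames form a bounded number of runs. On each run Step 3 applies to $S$, and the remaining errors at level $\nu$ are constant. Therefore
\[
2^{-\nu}\varepsilon=\lim_{\tau\uparrow\tau_\nu}E(\tau)\le C4^{-\nu},
\]
which is false for large $\nu$.
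\end{proof}

\subsection{Networks with an Anchored Root}\label{s42}

Let the graph be fixed, let $\A$ contain a root and take $\rho>0$. Consider a maximal solution on $[0,t_f)$. By \eqref{apriori}, $e^{\mu t}z(t)$ is bounded. Lemma \ref{lem:PI} then confines all $X_i$ to a compact set, before anything is known about the inputs. Since $H$ is invertible, \eqref{zdot} takes the form \eqref{form} with $\chi_i=X_i$ and
\[
g=\col\big(f_i(t,X_i)+\Lambda X_i\big)+H^{-1}(\rho Lq+\mu z).
\]

Suppose that $t_f<\infty$. Then $g$ is bounded and $|\dot X_i|\le C(1+|u_i|)$, so case a) of Lemma \ref{lem:reg} applies. There are thus finitely many level changes and pulses on $[0,t_f)$. The states have bounded derivatives and hence limits at $t_f$. After any level change due at $t_f$, all errors are strictly below their thresholds and the solution can be continued. This contradicts maximality. Hence $t_f=\infty$, and Lemma \ref{lem:PI} gives convergence.

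If the gains are $\mu$-regular and the bounds on $f_i$ are uniform in time, then the estimates on $g$ and $\dot X_i$ hold on $[0,\infty)$. Case b) now shows that the levels, and with them the inputs, are bounded. We have established the first main result.

\begin{theorem}\label{th:anch}
Let the agents \eqref{agent} satisfy Assumptions \ref{as:model} and \ref{as:info} on a fixed graph in which at least one root is anchored. Apply the regulator to the variables \eqref{z} with $\rho>0$. Then, for every initial state, every maximal solution exists on $[0,\infty)$, has smooth inputs and satisfies
\[
|z_i(t)-e^{-\mu t}z_i(0)|\le\varepsilon e^{-\mu t},\qquad t\ge0 .
\]
All positions converge exponentially to the point $x^*$ in \eqref{xstar}, and their derivatives of orders $1,\dots,n-1$ converge exponentially to zero.

If, in addition, every $B_i$ is $\mu$-regular and every $f_i$ is bounded on $[0,\infty)\times K$ for each compact $K$, then the levels are eventually constant and the inputs are bounded on $[0,\infty)$.
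\end{theorem}

\begin{remark}
Take $m=p_i=1$, $n\in\{1,2\}$, $f_i=\theta_i^T\phi_i(X_i)$, constant nonzero gains, a strongly connected graph and all agents anchored. This is the setting of \cite[Theorems 1 and 2]{Psi}. Theorem \ref{th:anch} gives bounded states and inputs and the same limit $\sum_i\omega_i\bar x_i$, now at an exponential rate and without knowledge of $\phi_i$. When all agents are anchored, $H=I$ and Lemma \ref{lem:reg} can be applied to each agent alone. The frames and the numbers $\vartheta_i$ then need no coordination. Unlike the controller of \cite{Psi}, ours is time-varying, and its frames become shorter as $t$ grows.
\end{remark}

The argument also applies to the model classes of the later literature. We use the following result of Moreau \cite[Theorem 1]{Mor}. Suppose that the weights are bounded and piecewise continuous. Suppose also that, for some $T,a>0$, one node is for every $t$ a root of the graph formed by the edges with $\int_t^{t+T}a_{ij}\,ds>a$. Then the consensus set of $\dot y=-L(t)y$ is uniformly exponentially stable. We call such a graph \emph{uniformly rooted}.

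\begin{corollary}
{\rm i)} If all agents are anchored, Theorem \ref{th:anch} holds on every uniformly rooted time-varying graph, except for formula \eqref{xstar} for the common limit.

{\rm ii)} Consider strict-feedback agents
\[
\dot x_{i,k}=f_{i,k}(t,x_{i,1},\dots,x_{i,k})+B_{i,k}(t,x_{i,1},\dots,x_{i,k})\,x_{i,k+1},\qquad 1\le k\le n_i,
\]
with $x_{i,n_i+1}=u_i$ and each pair $(f_{i,k},B_{i,k})$ as in Assumption \ref{as:model}. Let the graph be fixed with an anchored root. Let Assumption \ref{as:info} hold for the positions $x_{i,1}$, and let each agent measure its own $x_{i,2},\dots,x_{i,n_i}$. Then there is a protocol whose maximal solutions are global and whose positions converge exponentially to \eqref{xstar}.
\end{corollary}

\begin{proof}
i) Here $H=I$ at all times, so only Lemma \ref{lem:PI} has to be replaced. The vector $y=q-z$ satisfies $\dot y=-\rho L(t)y-\rho L(t)z$. The transition matrices are stochastic and $z$ decays exponentially, so $y$ is bounded. On $[0,\infty)$, Moreau's theorem and variation of constants show that the distance of $y$ from the consensus set decays exponentially. So does $\dot y$, and $y$ converges exponentially to a point of that set.

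ii) Apply the regulator to \eqref{z} with $n=1$ and $\rho>0$, and call its output $\alpha_{i,1}$. For $k\ge2$ apply a separate copy to $z_{i,k}=x_{i,k}-\alpha_{i,k-1}$, with output $\alpha_{i,k}$. Put $u_i=\alpha_{i,n_i}$ and $z_{i,n_i+1}=0$.

Suppose that $t_f<\infty$. By \eqref{apriori} and Lemma \ref{lem:PI}, all these errors and all positions are bounded. Lemma \ref{lem:reg} applies to the first stage, with $B_{i,1}z_{i,2}$ included in $g$. Hence $\alpha_{i,1}$, $\dot\alpha_{i,1}$ and $x_{i,2}$ are bounded. Inductively, it applies to stage $k$ of each single agent, with $H=1$, $\chi=(x_{i,1},\dots,x_{i,k})$ and
\[
g=f_{i,k}+B_{i,k}z_{i,k+1}-\dot\alpha_{i,k-1}+\mu z_{i,k}.
\]
All levels are therefore bounded and the solution can be continued, a contradiction. Lemma \ref{lem:PI} gives the convergence.
\end{proof}

Part ii) does not assert that the inner states and inputs are bounded on $[0,\infty)$. That conclusion is obtained in \cite{WWDJ} for constant gains and known regressors, with all agents anchored.

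\subsection{Networks without Anchored Agents}

Now let $\A=\emptyset$ and $\rho=0$, so that $z=Hq$ and $H\one=0$. The graph may switch within a finite set of rooted graphs. Let $N_s(t)<\infty$ be the number of switchings in $[0,t]$. The common motion of the agents is no longer measured, so we assume that the gains depend only on $t$ and that, for an unknown constant $C_f$,
\begin{equation}\label{growth}
|f_i(t,X)-f_j(t,X')|\le C_f(1+|X-X'|)\qquad\text{for all }i,j,t,X,X'.
\end{equation}
This holds for a common globally Lipschitz term plus arbitrary bounded individual terms, the class used in \cite[Theorem 3(a)]{LTS} for known directions.

Consider a maximal solution on $[0,t_f)$. Between two switchings, the increments of $He^{\mu t}q$ equal those of $w$, and by \eqref{apriori} they are at most $2\varepsilon$ for each agent. The kernel of $H$ is spanned by $\one$, and $q$ is continuous at the switchings. Adding the increments gives
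\begin{equation}\label{dis}
\big|e^{\mu t}(q_i-q_j)(t)-(q_i-q_j)(0)\big|\le C_0\,\varepsilon\,(1+N_s(t)),
\end{equation}
where $C_0$ depends only on the set of graphs. Since $(s+\lambda)^{n-1}$ is Hurwitz, $X_i-X_j$ inherits boundedness, convergence to zero and exponential decay from $q_i-q_j$.

Because $H\one=0$, a term common to all agents can be subtracted in \eqref{zdot}. We obtain \eqref{form} with constant $\chi_i$ and
\[
g_i=f_i(t,X_i)-f_1(t,X_1)+\Lambda(X_i-X_1)+\mu(q_i-q_1).
\]
If $t_f<\infty$, then $g$ is bounded by \eqref{growth} and \eqref{dis}, so the levels and inputs are bounded by Lemma \ref{lem:reg}. By \eqref{growth} each $f_i$ grows at most linearly, and Gronwall's inequality bounds the states. The solution can then be continued as in Subsection \ref{s42}. Hence $t_f=\infty$. For a fixed graph, $g$ is bounded on $[0,\infty)$, so case b) of Lemma \ref{lem:reg} applies to $\mu$-regular gains. This establishes the second main result.

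\begin{theorem}\label{th:free}
Let the agents \eqref{agent} satisfy Assumptions \ref{as:model} and \ref{as:info} with $\A=\emptyset$, gains $B_i=B_i(t)$ and the bound \eqref{growth}. Let the graph switch within a finite set of rooted graphs, with $e^{-\mu t}N_s(t)\to0$. Apply the regulator to the variables \eqref{z} with $\rho=0$. Then, for every initial state, every maximal solution exists on $[0,\infty)$, has smooth inputs, and satisfies \eqref{dis} and $X_i-X_j\to0$ for all $i,j$. The convergence is exponential if $N_s(t)=O(e^{\mu't})$ for some $\mu'<\mu$. If the graph is fixed and the gains are $\mu$-regular, the inputs are bounded on $[0,\infty)$.
\end{theorem}

\section{Examples}\label{s5}

The examples are analytical. The first revisits the test case of \cite{Psi}.

\begin{example}
That network has four agents, with $\omega=\frac19[2,2,2,3]^T$ and $\bar x=[1,2,3,4]^T$. If all agents are anchored, \eqref{xstar} gives the value $8/3$ found there. Suppose instead that only agents $1$ and $4$ are anchored, that the regressors are unknown, and that each gain is multiplied by a square wave with values $\pm1$ and unknown period. Theorem \ref{th:anch} with $\Omega(r)=r$ gives exponential consensus at $14/5$ with bounded inputs. If the square waves are replaced by sinusoids, the same protocol still gives exponential consensus at $14/5$.
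\end{example}

The remaining examples use scalar first-order agents. They apply to any causal deterministic protocol and explain four restrictions in the theorems.

\begin{example}[Bounded states require an anchored root]
Let $\dot x_i=x_i+u_i$ on a fixed rooted graph with no anchored root. Every neighbor of a root is a root, so the roots measure only differences of root positions. Adding $e^t$ to all root positions changes neither their measurements nor their inputs, and it gives another solution of their equations. The two solutions cannot both be bounded.
\end{example}

\begin{example}[Without anchors, joint connectivity is insufficient]
Let $\dot x_1=f(t)+u_1$ and $\dot x_2=u_2$ with $|f|\le1$. Let the agents be linked except on the intervals $[2k+1,2k+2)$. On such an interval the inputs do not depend on the values that $f$ takes there. One of the choices $f=\pm1$ therefore changes $x_1-x_2$ by at least one over the interval. Making this choice for every $k$ prevents consensus.
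\end{example}

\begin{example}[Admissible gains can force unbounded inputs]
Let
\begin{equation}\label{pair}
\dot x_1=1+b(t)u_1,\qquad \dot x_2=b(t)u_2
\end{equation}
with $b(t)=\sin t$. If the inputs are bounded, then $\dot x_1-\dot x_2\ge1/2$ on intervals of a fixed length around all positive multiples of $\pi$. Consensus fails.
\end{example}

\begin{example}[The modulus cannot be omitted]
By Lemma \ref{lem:mod} and Theorem \ref{th:anch}, any countable family of measurable gains $b:[0,\infty)\to\{-1,1\}$ in \eqref{pair} is handled by one protocol. No deterministic protocol with continuous inputs handles all such gains, even with full state information.

Suppose that one does. Put $v=u_1-u_2$ and $t_0=0$. Given $b$ on $[0,t_k)$, the value $v(t_k)$ is determined. Continue $b$ by a constant with $b\,v(t_k)\ge0$ until the first time $t_{k+1}$, possibly infinite, at which $|v-v(t_k)|=1/2$. By causality, later choices do not alter the earlier input. If $t_k$ tends to a finite $T$, extend $b$ by $1$ from $T$ on. The resulting $v$ is discontinuous at $T$, a contradiction. So the construction defines $b$ on $[0,\infty)$, with $bv\ge-1/2$. Then $\dot x_1-\dot x_2\ge1/2$ at all times, and consensus fails.
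\end{example}

\section{Conclusion}\label{s6}

Exact consensus of unknown nonlinear agents requires neither fixed control directions nor an absolute measurement at every agent. Given a common clock, distinct agent numbers and a modulus for the gains, one anchored root of a fixed graph yields exponential convergence to an explicit point. For state-independent gains and incrementally linear growth, relative measurements alone suffice. Moderate controller parameters, robustness to measurement noise and the removal of the common clock remain open.

\begin{thebibliography}{99}

\bibitem{OFM} R. Olfati-Saber, J. A. Fax, R. M. Murray, Consensus and cooperation in networked multi-agent systems, \emph{Proc. IEEE} 95 (2007).

\bibitem{RB} W. Ren, R. W. Beard, \emph{Distributed Consensus in Multi-vehicle Cooperative Control}, Springer, 2008.

\bibitem{Nus} R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Systems Control Lett.} 3 (1983).

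\bibitem{BIR} T. Berger, A. Ilchmann, E. P. Ryan, Funnel control of nonlinear systems, arXiv:2007.10123.

\bibitem{YWS} Z. Yang, Y. Wang, Y. Sun, Universal stabilisation design for uncertain nonlinear system with sign-switching unknown control direction, \emph{Int. J. Control} 86 (2013), 172--182.

\bibitem{OPH} T. R. Oliveira, A. J. Peixoto, L. Hsu, Global tracking for a class of uncertain nonlinear systems with unknown sign-switching control direction by output feedback, \emph{Int. J. Control} 88 (2015).

\bibitem{SK} A. Scheinker, M. Krsti\'c, Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions, \emph{IEEE Trans. Autom. Control} 58 (2013).

\bibitem{MMF} F. Mazenc, M. Malisoff, E. Fridman, Extremum seeking for linear time-varying systems with unknown control directions, arXiv:2408.13344.

\bibitem{CLRW} W. Chen, X. Li, W. Ren, C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, \emph{IEEE Trans. Autom. Control} 59 (2014).

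\bibitem{Psi} H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362.

\bibitem{WPS} Q. Wang, H. E. Psillakis, C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932.

\bibitem{WZS} Q. Wang, Y. Zheng, C. Sun, Adaptive consensus control for nonlinear multi-agent systems with unknown control directions, \emph{Proc. 38th Chinese Control Conf.} (2019), 5871--5874.

\bibitem{WPSL} Q. Wang, H. E. Psillakis, C. Sun, F. L. Lewis, Adaptive NN distributed control for time-varying networks of nonlinear agents with antagonistic interactions, \emph{IEEE Trans. Neural Netw. Learn. Syst.} 32 (2021).

\bibitem{WWDJ} G. Wang, C. Wang, Z. Ding, Y. Ji, Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains, arXiv:2006.00762.

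\bibitem{Tang} Y. Tang, Multi-agent optimal consensus with unknown control directions, arXiv:2005.10492.

\bibitem{BR} C. P. Bechlioulis, G. A. Rovithakis, Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance, \emph{IEEE Trans. Autom. Control} 62 (2017).

\bibitem{LTS} J. G. Lee, S. Trenn, H. Shim, Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling, arXiv:2012.14580.

\bibitem{Safe} Novel Nussbaum-type function based safe adaptive distributed consensus control with arbitrary unknown control direction, arXiv:2201.09453.

\bibitem{FB} M. Fu, B. R. Barmish, Adaptive stabilization of linear systems via switching control, \emph{IEEE Trans. Autom. Control} 31 (1986).

\bibitem{MD} D. E. Miller, E. J. Davison, An adaptive controller which provides an arbitrarily good transient and steady-state response, \emph{IEEE Trans. Autom. Control} 36 (1991).

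\bibitem{Mil} D. E. Miller, A new approach to model reference adaptive control, \emph{IEEE Trans. Autom. Control} 48 (2003).

\bibitem{DB} F. D\"orfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, \emph{IEEE Trans. Circuits Syst. I} 60 (2013).

\bibitem{Mor} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conf. Decision and Control} (2004).

\end{thebibliography}

\end{document}
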